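# THE MINIMAX VALUE OF A TRANSITION PREDICTION: A FOURTH-ROOT LAW AND A PLATEAU

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how the Kullback–Leibler error of a transition prediction converts into regret when the learner must compete with the best policy for every loss that an adaptive adversary announces. Consider a $K$-layer Markov decision process with $S$ states, $A$ actions and at most $d$ states per layer, and a predictor whose total error over $T$ episodes is at most $b\ge1$. For large $T$, we prove that the minimax regret is
$$\tilde\Theta\Big(K\sqrt{T\big(SA\sqrt{\min\{b,d\}}+\min\{b,SAd\}\big)}\Big).$$
Regret first grows as $b^{1/4}$, whereas existing reductions to online prediction give $b^{1/2}$. It then stays flat for $d\le b\le SA\sqrt d$, before rising to the prediction-free rate. The upper bound is attained by a polynomial-time algorithm that keeps the optimal prediction-free rate however wrong the predictor is, and that needs no knowledge of $b$ in the range $b\ge d$. The lower bound uses an adversary that aims its loss at an error of the prediction while keeping that loss independent of the learner's data.

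## 1 INTRODUCTION

Reinforcement learning with adversarial losses commonly relies on a confidence set for the whole transition kernel (Rosenberg & Mansour, 2019; Jin et al., 2020). If a state has $d$ possible successors, this costs a factor $\sqrt d$ in regret. Anonymous (2026) proposed to remove that factor with an untrusted prediction $\tilde P$. They score the prediction at each state-action pair by $N\cdot\mathrm{KL}(\bar P\|\tilde P)$, where $N$ is the visit count and $\bar P$ is the empirical kernel.

For regret against one fixed policy, the factor has now been removed without any prediction (Li & Tsuchiya, 2026; Zhang, 2026). A confidence set for the whole kernel does more, however: it supports planning for every loss, including losses chosen in view of the learner's data. When each loss is announced and the learner is compared with the optimal policy for that loss, the factor $\sqrt d$ is unavoidable without predictions (Wu et al., 2021). This is where a prediction has something to remove, and we ask:

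*How much of the factor $\sqrt d$ does a transition prediction remove, as a function of its count-weighted KL error?*

Known reductions to online prediction (Foster et al., 2021; Levy et al., 2023) suggest that an error of $b$ simply replaces $d$ by $\min\{b,d\}$. This guess is right only at the two extremes. Up to logarithms, the answer is as follows.

| Total error | Minimax regret | Best earlier rate (powers of $K$ omitted) |
|---|---|---|
| $1\le b\le d$ | $Kb^{1/4}\sqrt{SAT}$ | $\sqrt{bSAT}$ |
| $d\le b\le SA\sqrt d$ | $Kd^{1/4}\sqrt{SAT}$ | $\sqrt{dSAT}$ |
| $SA\sqrt d\le b\le SAd$ | $K\sqrt{bT}$ | $\sqrt{dSAT}$ |
| $b\ge SAd$ | $K\sqrt{dSAT}$ | $\sqrt{dSAT}$ |

### 1.1 Challenges

**The empirical discrepancy is mostly noise.** For an exact prediction with full support, $2N\cdot\mathrm{KL}(\bar P\|\tilde P)$ tends to a $\chi^2_{d-1}$ variable. A confidence radius built from it is therefore of order $d/N$, as it would be without a prediction. The noise can be subtracted, but only down to order $\sqrt d/N$.

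**The location of the error is unknown.** Any one pair could carry the entire error $b$. Guarding against this at every pair yields the product $SAb$. To do better, the learner must let optimism fail and then limit how often it fails.

**Old samples cannot check a new loss.** The adversary knows both the kernel and the past trajectories. It can select a direction in which the prediction is wrong although the data show nothing unusual. Only later samples give a reliable check.

### 1.2 Contributions

1. **Method.** We introduce Windowed Repair of Predictions (WRAP). It tests each past value function on the transitions observed after that function was computed, and projects the prediction onto the kernels that pass.
2. **Upper bound.** WRAP attains every rate in the table. Under every tuning it retains the optimal worst-case rate $\tilde{\mathcal O}(K\sqrt{dSAT})$. One tuning attains the last three rows simultaneously.
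3. **Matching lower bound.** The table is tight in $K,S,A,d,T$ and $b$. The lower bound extends to a single prediction fixed before interaction.
4. **Model classes.** For a finite class $\mathcal F$ containing the kernel, the usual product $SA\ln|\mathcal F|$ improves to $SA\sqrt{\min\{\ln|\mathcal F|,d\}}+\ln|\mathcal F|$.

## 2 Related Work

**Adversarial losses with unknown transitions.** Jin et al. (2020) obtained static regret $\tilde{\mathcal O}(KS\sqrt{AT})$ under bandit feedback. Li & Tsuchiya (2026) and Zhang (2026) improved it to the optimal $\tilde{\mathcal O}(K\sqrt{SAT})$ for large $T$. Our announced-loss protocol is that of Wu et al. (2021), who determined its minimax rate for time-homogeneous kernels without predictions.

**Transition predictions and prediction oracles.** Lyu et al. (2025) study predicted kernels in discounted MDPs with a generative model. Anonymous (2026) intersect empirical confidence sets with the likelihood-ratio sets of Emmenegger et al. (2023). We take from Anonymous (2026) the count-weighted KL score and the use of empirical intervals as a safeguard. Oracle reductions (Foster et al., 2021; Levy et al., 2023) give regret of order $\sqrt{SAT\cdot b}$, up to powers of $K$, for an oracle with error $b$. They also allow the kernel to change with a context. Our improvement relies on the kernel being fixed.

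**Tools.** Honest confidence balls can shrink only to the fourth root of the dimension (Li, 1989; Robins & van der Vaart, 2006). Our error estimate is a variant of the test of Acharya et al. (2015). Counting repairs of a model by a potential function is familiar from Hardt & Rothblum (2010) and Hébert-Johnson et al. (2018). Variance-aware optimism follows Azar et al. (2017). The hard instances combine the perturbations of Paninski (2008) with the waiting construction of Domingues et al. (2021). Our additions are the windowed analysis of failed optimism and the adversary that shows it to be optimal.

## 3 Preliminaries

The state space has layers $\mathcal S_0,\dots,\mathcal S_K$, with $\mathcal S_0=\{s_0\}$ and $\mathcal S_K=\{s_K\}$. Let $S$ be the total number of states, $A$ the number of actions, and $d=\max_k|\mathcal S_k|$. From a pair $x=(s,a)$ with $s\in\mathcal S_k$, the next state is drawn from an unknown distribution $P_x$ on $\mathcal S_{k+1}$. We write $pf=\sum_ip_if_i$ and $[y]_+=\max\{y,0\}$. A Markov policy $\pi$ visits $x$ with probability $q^\pi(x)$.

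In episode $t$, the adversary announces a loss $\ell_t$ with values in $[0,1]$. The learner then chooses a policy $\pi_t$ and observes its trajectory $x_{t,0},\dots,x_{t,K-1}$. Before each step, a predictor supplies a kernel $\tilde P_{t,k}$. Both the adversary and the predictor may depend on $P$ and on the entire past. A fixed prediction is a special case. The regret is
$$Reg_T=\sum_{t=1}^T\Big(\langle q^{\pi_t},\ell_t\rangle-\min_\pi\langle q^\pi,\ell_t\rangle\Big).$$
Let $N_t(x)$ count the visits to $x$ before episode $t$. The notation $\tilde{\mathcal O}$ hides powers of $\ln(SAT/\delta)$.

**Definition 1** (Prediction Error)**.** The error at a pair, the total error and the capped error are
$$\mathcal E(x)=\sum_{t,k:\,x_{t,k}=x}\mathrm{KL}\big(P_x\,\|\,\tilde P_{t,k}(\cdot|x)\big),\qquad \mathcal E_T=\sum_x\mathcal E(x),\qquad \bar{\mathcal E}=\sum_x\min\{\mathcal E(x),d\}.$$

For a fixed prediction, $\mathcal E(x)=N_{T+1}(x)\,\mathrm{KL}(P_x\|\tilde P_x)$. This is the score of Anonymous (2026), up to normalization, with the true kernel in place of the empirical one. In general, $\mathbb E\,\mathcal E_T$ is the predictor's expected excess log-loss. Note that $\bar{\mathcal E}\le\min\{\mathcal E_T,SAd\}$.

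## 4 LEARNING BY REPAIRING PREDICTIONS

WRAP takes a confidence level $\delta$ and an integer $1\le J\le\sqrt d$. Set
$$L=\lceil\ln(6SAdT^2/\delta)\rceil,\qquad \eta=L\sqrt{JSA/T},\qquad m_0=16dL.$$
We assume $\eta\le1/64$, since otherwise our regret bound follows from $Reg_T\le KT$.

The algorithm keeps two clocks.

- **Windows.** The episodes are split into $J$ consecutive windows of length at most $\lceil T/J\rceil$. We let $n_t(x)$ count the visits to $x$ before episode $t$ within the current window.
- **Epochs.** A pair $x$ is *new* while $N_t(x)<2m_0$. For $m\in\{m_0,2m_0,4m_0,\dots\}$, it is in *epoch $m$* while $2m\le N_t(x)<4m$.

**Algorithm 1:** WRAP

**for** $t=1,\dots,T$ **do**

- For each pair entering an epoch, compute the weights $w$, the center $r$ and the error estimate $\hat X$ (Sections 4.1 and 4.2).
- For each pair $x$ that is not new, project $r$ onto $\mathcal C_t(x)$ to obtain $\hat P_{t,x}$ (Section 4.3).
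- Receive $\ell_t$ and compute $Q_t$ and $V_t$ by Equations (2) and (3).
- Execute a deterministic policy $\pi_t(s)\in\arg\min_aQ_t(s,a)$.

**end**

In Sections 4.1–4.3 we fix a pair $x$ and an epoch $m$, write $p=P_x$, and suppress both indices. Lemmas 1–3 hold for all pairs and epochs on one event $\Omega_0$ of probability at least $1-\delta$. Appendix A defines this event and gives the proofs.

### 4.1 Clipping the Prediction

Let $\bar p$ be the empirical distribution of the first $m$ successors of $x$. Let $\tilde p$ be the average of the predictions made at those visits. Define $\sqrt{r_i}$ as the point of
$$\big[\sqrt{\bar p_i}-\sqrt{L/m},\ \sqrt{\bar p_i}+\sqrt{L/m}\big]$$
nearest to $\sqrt{\tilde p_i}$. The vector $r$ need not sum to one. Put
$$w_i=\big(\sqrt{\bar p_i}+\sqrt{L/m}\big)^2,\qquad\langle y,z\rangle_w=\sum_i\frac{y_iz_i}{w_i},\qquad\sigma^2(f)=\min_{c\in\mathbb R}\sum_iw_i(f_i-c)^2,$$
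and let $X=\|p-r\|_w^2$. By Cauchy–Schwarz, any two probability vectors satisfy
$$|(p'-p'')f|\le\|p'-p''\|_w\,\sigma(f).\tag{1}$$

**Lemma 1.** *We have $mX\le16L\min\{\mathcal E(x),d\}$. Moreover, every $f$ with values in $[0,1]$ satisfies*
$$\mathrm{Var}_p(f)\le\sigma^2(f)\le\min\{1,\ 2\mathrm{Var}_p(f)+8dL/m\}.$$

### 4.2 Estimating the Error

Divide successors $m+1,\dots,2m$ of $x$ into $16L$ equal blocks, with empirical distributions $p^{(1)},\dots,p^{(16L)}$. Let $Z$ be a median of the $8L$ numbers $\langle p^{(2j-1)}-r,\ p^{(2j)}-r\rangle_w$, and set
$$\hat X=2\big[Z-96L\sqrt d/m\big]_+.$$

**Lemma 2.** *We have $X-384L\sqrt d/m\le\hat X\le3X$.*

The estimate is deliberately biased downward. A pair with an exact prediction pays nothing for it, but errors below order $L\sqrt d/m$ may be missed. The next step deals with those errors.

### 4.3 Nested Confidence Sets from Past Value Functions

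Let $\tau<t$ be an episode of the current epoch and let $1\le n\le N_t(x)-N_\tau(x)$. Write $\bar V_{\tau,n}$ for the average of $V_\tau$ over the first $n$ successors of $x$ observed from episode $\tau$ onward. Let $\mathcal C_t(x)$ be the set of probability vectors $p'$ such that
$$p'V_\tau\le\bar V_{\tau,n}+\eta\sigma^2(V_\tau)+\frac{L}{\eta n}\qquad\text{for all such }(\tau,n).$$
These polytopes are nested within an epoch. We define $\hat P_{t,x}$ as the $\|\cdot\|_w$-projection of $r$ onto $\mathcal C_t(x)$. If the set is empty or $x$ is new, $\hat P_{t,x}$ is an arbitrary distribution.

**Lemma 3.** *We have $p\in\mathcal C_t(x)$ and $\|\hat P_{t,x}-p\|_w^2\le X$. For all $(\tau,n)$ as above,*
$$(\hat P_{t,x}-p)V_\tau\le2\eta\sigma^2(V_\tau)+\frac{2L}{\eta n}.$$

### 4.4 WRAP

Starting from $V_t(s_K)=0$, the learner computes backward through the layers
$$Q_t(x)=\big[\ell_t(x)/K+\hat P_{t,x}V_t-B_t(x)\big]_+,\qquad V_t(s)=\min_aQ_t(s,a).\tag{2}$$
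New pairs receive the bonus $B_t(x)=1$. A pair in epoch $m$ receives
$$B_t(x)=2\eta\sigma^2(V_t)+\frac{4L}{\eta\max\{1,n_t(x)\}}+\frac{4LJ}{\eta m}+\sigma(V_t)\sqrt{\hat X}+\frac{dL}{m}.\tag{3}$$
All values $V_t(s)$ lie in $[0,1]$. The second term of (3) resets in each window, which prompts the learner to collect fresh samples. The third term ensures that each repair makes substantial progress.

**Remark 1.** Each projection is a convex quadratic program with at most $d$ variables and $\mathcal O(T^2+d)$ linear constraints. Hence WRAP runs in polynomial time.

## 5 Theoretical Results

### 5.1 Regret Upper Bound

Our first result holds for every kernel, predictor and adversary. It is proved in Appendix B.

**Theorem 1** (Error-Dependent Regret Bound)**.** *With probability at least $1-\delta$, WRAP satisfies*
$$Reg_T=\tilde{\mathcal O}\left(K\sqrt{JSAT}\Big(1+\min\Big\{\frac{\bar{\mathcal E}}{J^2},\frac{\sqrt d}{J}\Big\}\Big)+K\sqrt{T\bar{\mathcal E}}+KSAd\right).$$

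The last term is dominated once $T\ge SAd^2$. In that range the theorem has three immediate consequences.

- For every $J$, the regret is $\tilde{\mathcal O}(K\sqrt{dSAT})$, whatever the predictor does.
- With $J=1$, a predictor with polylogarithmic total error gives $\tilde{\mathcal O}(K\sqrt{SAT})$. The whole factor $\sqrt d$ is removed, at no cost to the worst-case rate.
- With $J=\lfloor\sqrt d\rfloor$, the regret is $\tilde{\mathcal O}\big(K\sqrt{T(SA\sqrt d+\bar{\mathcal E})}\big)$, with no knowledge of the error. A prediction that is arbitrary on $SA/\sqrt d$ unknown pairs and exact elsewhere still saves a factor $d^{1/4}$.

### 5.2 Regret Lower Bound

Call the layer structure *regular* if $A\ge2$, every inner layer has $d$ states, and $C_0\ln(SA)\le d\le2^{K/4}$, where $C_0$ is a large universal constant. Define
$$\Gamma(b)=SA\sqrt{\min\{b,d\}}+\min\{b,SAd\}.$$
The next theorem is proved in Appendix C.

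**Theorem 2** (Lower Bound)**.** *Consider a regular layer structure, $b\ge1$, $T\ge SAd$, and any learner, which may know $b$.*

*(a) There is an environment with $\mathcal E_T\le b$ surely and $\mathbb E\,Reg_T=\Omega\big(K\sqrt{T\,\Gamma(b)}\big)$.*

*(b) Suppose also that $T\ge K^2SAd$ and that the learner's expected regret is at most $T/(SA)$ in every environment. Then the same lower bound holds in an environment with a fixed prediction and $\mathbb E\,\mathcal E_T\le b$.*

The condition in (b) excludes learners that accept linear regret in order to run up the error of a fixed prediction.

### 5.3 Minimax Regret

Let $\mathfrak R_T(b)$ be the smallest expected regret that a learner can guarantee over all environments in which $\mathbb E\,\mathcal E_T\le b$.

**Theorem 3** (Minimax Regret)**.** *For a regular layer structure, $b\ge1$ and $T\ge SAd^2$,*
$$\mathfrak R_T(b)=\tilde\Theta\big(K\sqrt{T\,\Gamma(b)}\big).$$
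*The upper bound holds for every layer structure.*

*Proof.* Take $\delta=1/T$ and $J=\lfloor\sqrt{\min\{b,d\}}\rfloor$, so that $\min\{b/J^2,\sqrt d/J\}\le4$. The bound of Theorem 1 is concave and nondecreasing in $\bar{\mathcal E}$, and $\mathbb E\,\bar{\mathcal E}\le\min\{b,SAd\}$. Jensen's inequality gives the upper bound. The lower bound is Theorem 2(a). □

Thus improving a predictor's total error from $SA\sqrt d$ to $d$ changes the minimax regret by at most logarithmic factors. At both ends of this range, the adversary can exploit errors of size about $\sqrt d$ per pair, which a test on old data cannot locate. It needs only about $\sqrt d$ such pairs, used one after another.

**Corollary 1** (Finite Model Classes)**.** *Let $\mathcal F$ be a class of at least three kernels, and let $T\ge SAd^2$. There is a learner with expected regret $\tilde{\mathcal O}\big(K\sqrt{T\,\Gamma(\ln|\mathcal F|)}\big)$ if $P\in\mathcal F$, and $\tilde{\mathcal O}(K\sqrt{dSAT})$ otherwise.*

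*Proof.* Predict with the mixture over $\mathcal F$ that weights each kernel by its likelihood for the transitions seen so far. The product of the predicted probabilities telescopes to the average likelihood. If $P\in\mathcal F$, this is at least $1/|\mathcal F|$ times the true likelihood. Taking logarithms and expectations gives $\mathbb E\,\mathcal E_T\le\ln|\mathcal F|$. Run WRAP tuned as in Theorem 3. □

**Remark 2** (Unannounced losses)**.** Suppose that $\ell_t$ is revealed in full only after the episode, and that it changes at most $C$ times, where $d\le C\le\sqrt{SAT}$. Theorem 3 still holds. Running WRAP on the previous loss adds at most $K(C+1)$ to the regret, and the instances for Theorem 2(a) change the loss at most $d$ times.

**Remark 3** (Static regret)**.** For $b=1$, the instance for Theorem 2(a) uses one loss fixed in advance. Static regret is therefore already $\Omega(K\sqrt{SAT})$ at $b=1$. Li & Tsuchiya (2026) attain this rate for oblivious losses and large $T$ without predictions. In that setting, the analogue of our curve is flat.

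## 6 Conclusion

We determined, up to logarithms, how the KL error of a transition predictor governs regret against adaptively announced losses. The dependence is a fourth root, then a plateau, then a square root, and each rate is compatible with the optimal prediction-free guarantee. Two questions remain open. Below the plateau our optimal tuning uses $b$, and we do not know whether one learner can be optimal for all $b<d$. We also do not determine the whole curve for $T<SAd^2$.

# A Proofs for Confidence Sets

## A.1 The Event $\Omega_0$

After any stopping time, the subsequent successors of $x$ are i.i.d. with law $p=P_x$ and independent of the past. We extend these sequences beyond episode $T$ by independent draws. Write $q_t=q^{\pi_t}$. Let $\Omega_0$ be the event that the following hold for every pair $x$.

**(E1)** *For all epochs $m$ and coordinates $i$, $|\sqrt{\bar p_i}-\sqrt{p_i}|\le\sqrt{L/m}$.*

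The binary relative entropy between $a$ and $a'$ is at least $(\sqrt a-\sqrt{a'})^2$. By Chernoff's bound, each instance fails with probability at most $2e^{-L}$. Note that (E1) implies
$$p_i\le w_i\le2p_i+8L/m.\tag{4}$$

**(E2)** *For all epochs $m$ in which (4) holds, $|Z-X|\le X/2+96L\sqrt d/m$.*

Condition on the history through the $m$th successor, which determines $w$ and $r$. Let $n'=m/(16L)$ be the block size, and put
$$W=\mathrm{diag}(w),\qquad y=W^{-1/2}(p-r),\qquad\Sigma=W^{-1/2}\big(\mathrm{diag}(p)-pp^\top\big)W^{-1/2}.$$
By (4), $\Sigma\preceq I$. The $8L$ inner products are independent. Each has mean $X$ and variance
$$\frac{2y^\top\Sigma y}{n'}+\frac{\mathrm{tr}(\Sigma^2)}{n'^2}\le\frac{2X}{n'}+\frac d{n'^2}.$$
By Chebyshev's inequality, with probability at least $3/4$ its deviation from $X$ is at most
$$2\sqrt{2X/n'}+2\sqrt d/n'\le X/2+6\sqrt d/n'.$$
By Hoeffding's inequality, the median violates this bound with probability at most $e^{-L}$.

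**(E3)** *For all $\tau,n\le T$, $|\bar V_{\tau,n}-pV_\tau|\le\eta\mathrm{Var}_p(V_\tau)+L/(\eta n)$.*

The function $V_\tau$ is determined before these $n$ successors are drawn. Except with probability $2e^{-L}$, Bernstein's inequality bounds the deviation by $\sqrt{2L\mathrm{Var}_p(V_\tau)/n}+2L/(3n)$. The stated form follows from AM–GM and $\eta\le3/4$.

**(E4)** *For every interval $\mathcal I$ of episodes, $\sum_{t\in\mathcal I}q_t(x)\le2\cdot\#\{\text{visits to }x\text{ in }\mathcal I\}+2L$.*

Let $Y_t$ indicate a visit to $x$ in episode $t$. Then $\exp((1-e^{-1})q_t(x)-Y_t)$ has conditional mean at most one. By Markov's inequality, each interval fails with probability at most $e^{-L}$.

A union bound gives $\Pr(\Omega_0^c)\le6SAdT^2e^{-L}\le\delta$.

## A.2 Proof of Lemma 1

By (E1), the clipping interval contains $\sqrt{p_i}$. Hence
$$|\sqrt{r_i}-\sqrt{p_i}|\le\min\big\{|\sqrt{\tilde p_i}-\sqrt{p_i}|,\ 2\sqrt{L/m}\big\}.$$
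Both $p_i$ and $r_i$ are at most $w_i$, and squared Hellinger distance is at most KL divergence. Therefore
$$X\le4\sum_i(\sqrt{r_i}-\sqrt{p_i})^2\le4\min\{\mathrm{KL}(p\|\tilde p),\ 4dL/m\}.$$
Convexity gives $m\,\mathrm{KL}(p\|\tilde p)\le\mathcal E(x)$, which proves the first claim.

The lower bound on $\sigma^2(f)$ follows from $w\ge p$. For the two upper bounds, use (4) with $c=1/2$ and $c=pf$ respectively, and recall that $m\ge16dL$. □

## A.3 Proofs of Lemmas 2 and 3

Let $a=96L\sqrt d/m$. By (E2), $X/2-2a\le Z-a\le3X/2$. Doubling and taking positive parts proves Lemma 2.

By (E3) and $\mathrm{Var}_p\le\sigma^2$, the vector $p$ satisfies every constraint of $\mathcal C_t(x)$. Projection onto a convex set containing $p$ does not increase the distance to $p$. Finally, combining the constraint $(\tau,n)$ for $\hat P_{t,x}$ with (E3) gives the last claim of Lemma 3. □

# B Proof of Theorem 1

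We work on $\Omega_0$ and decompose the regret as
$$\frac{Reg_T}{K}=\underbrace{\sum_t\Big(\frac{\langle q_t,\ell_t\rangle}K-V_t(s_0)\Big)}_{\text{Exploration}}+\underbrace{\sum_t\Big(V_t(s_0)-\min_\pi\frac{\langle q^\pi,\ell_t\rangle}K\Big)}_{\text{Failed optimism}}.\tag{5}$$

## B.1 A Total-Variance Lemma

**Lemma 4.** *Let $\pi$ be deterministic, $0\le\theta\le1/8$, $|g|\le1/K$, $\beta\ge0$, $|V|\le1$ and $V(s_K)=0$. Suppose that every $x=(s,\pi(s))$ satisfies*
$$V(s)\le g(x)+P_xV+\theta\,\mathrm{Var}_{P_x}(V)+\beta(x).$$
*Then $V(s_0)\le\langle q^\pi,g\rangle+2\theta+2\langle q^\pi,\beta\rangle$.*

*Proof.* The function $\phi(y)=y+2\theta y^2$ is nondecreasing and 2-Lipschitz on $[-2,2]$. Along a trajectory of $\pi$, let $Y_k=\sum_{j<k}g(x_j)+V(s_k)\in[-2,2]$. Conditioning on the trajectory up to $s_k$, the hypothesis gives
$$\phi(Y_k)\le\phi(\mathbb E_kY_{k+1})+2\theta\,\mathrm{Var}_k(Y_{k+1})+2\beta(x_k)=\mathbb E_k\phi(Y_{k+1})+2\beta(x_k).$$
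Take expectations and sum over $k$. Conclude using $\phi(Y_0)\ge V(s_0)$ and $\phi(Y_K)\le Y_K+2\theta$. □

## B.2 The Failed-Optimism Term

Define the violation
$$\nu_t(x)=\big[(\hat P_{t,x}-P_x)V_t-B_t(x)\big]_+.$$
It vanishes whenever $B_t(x)\ge1$, and in particular when $x$ is new or $n_t(x)=0$. By (2), every pair $x=(s,a)$ satisfies
$$V_t(s)\le\ell_t(x)/K+P_xV_t+\nu_t(x).\tag{6}$$
We bound the effect of violations in two ways. The first is the source of the fourth root.

**Lemma 5.** *The failed-optimism term is at most $2L^2T\eta\,\bar{\mathcal E}/J^2$.*

*Proof.* Summing (6) along an optimal policy for $\ell_t$ bounds the term by $\sum_{t,x}\nu_t(x)$.

Fix a pair $x$ and an epoch $m$. From each window containing a positive violation in this epoch, select one episode of the epoch where $\nu_t(x)$ is largest. Group the selected episodes by $\lfloor\log_2n_t(x)\rfloor$. There are at most $1+\log_2T\le L$ groups.

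Let $t_1<\dots<t_h$ be one group. Put $z_j=\hat P_{t_j,x}$ for $j\le h$ and $z_{h+1}=p$. For $j<h$, the window of $t_{j+1}$ begins after $t_j$. So Lemma 3 applies at time $t_{j+1}$ with $\tau=t_j$ and $n=n_{t_{j+1}}(x)\ge n_{t_j}(x)/2$. It gives
$$(z_{j+1}-p)V_{t_j}\le2\eta\sigma^2(V_{t_j})+\frac{4L}{\eta\,n_{t_j}(x)}.$$
This also holds for $j=h$, where the left side is zero.

On the other hand, $(z_j-p)V_{t_j}=\nu_{t_j}(x)+B_{t_j}(x)$. Subtracting and using (3),
$$(z_j-z_{j+1})V_{t_j}\ge\nu_{t_j}(x)+\frac{4LJ}{\eta m}.$$
By (1), the bound $\sigma\le1$, and $(a+a')^2\ge4aa'$,
$$\|z_j-z_{j+1}\|_w^2\ge\frac{16LJ}{\eta m}\,\nu_{t_j}(x).\tag{7}$$

Now $z_j$ is the projection of $r$ onto $\mathcal C_{t_j}(x)$. This set contains $z_{j+1}$, by nesting and Lemma 3. Hence
$$\|z_j-z_{j+1}\|_w^2\le\|z_{j+1}-r\|_w^2-\|z_j-r\|_w^2.$$
The right side telescopes to at most $X$. With (7) and Lemma 1, this yields
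$$\sum_{j\le h}\nu_{t_j}(x)\le\frac{\eta\,mX}{16LJ}\le\frac\eta J\min\{\mathcal E(x),d\}.$$
Each pair has at most $L$ epochs, each epoch has at most $L$ groups, and each window has at most $2T/J$ episodes. Summing over $x$ finishes the proof. □

**Lemma 6.** *The failed-optimism term is at most $384\,T\eta\sqrt d/J$.*

*Proof.* Let $\lambda=24\eta\sqrt d/J$. We show that each episode contributes at most $16\lambda$. This is trivial if $\lambda>1/16$, so assume $\lambda\le1/16$.

For a pair in epoch $m$, Equation (1), Lemmas 2 and 3, and AM–GM give
$$(\hat P_{t,x}-P_x)V_t\le\sigma(V_t)\Big(\sqrt{\hat X}+\sqrt{384L\sqrt d/m}\Big)\le\sigma(V_t)\sqrt{\hat X}+\frac{4LJ}{\eta m}+\lambda\sigma^2(V_t).$$
By (3) and Lemma 1,
$$\nu_t(x)\le\big[\lambda\sigma^2(V_t)-dL/m\big]_+\le2\lambda\,\mathrm{Var}_{P_x}(V_t).$$
The final bound also holds for new pairs. Insert it into (6), and apply Lemma 4 to an optimal deterministic policy with $\theta=2\lambda$ and $\beta=0$. The episode contributes at most $4\lambda$. □

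## B.3 The Exploration Term

**Lemma 7.** *Let $\zeta=\eta+L\sqrt{\bar{\mathcal E}/T}$. The exploration term is $\mathcal O(T\zeta+L^2SAd)$.*

*Proof.* The argument is deterministic on $\Omega_0$, so $\zeta$ may depend on the whole run. The claim is trivial if $\zeta>1/64$, so assume $\zeta\le1/64$.

Let $x=(s,\pi_t(s))$ be in epoch $m$. By (1), (2) and Lemma 3,
$$V_t(s)\ge\ell_t(x)/K+P_xV_t-\sigma(V_t)\sqrt X-B_t(x).$$
By Lemma 2,
$$\sigma(V_t)\big(\sqrt X+\sqrt{\hat X}\big)\le3\sigma(V_t)\sqrt X\le2\zeta\sigma^2(V_t)+2X/\zeta.$$
By Lemma 1, $4\zeta\sigma^2(V_t)\le8\zeta\mathrm{Var}_{P_x}(V_t)+dL/m$. Since $\eta\le\zeta$, we obtain
$$V_t(s)\ge\ell_t(x)/K+P_xV_t-8\zeta\,\mathrm{Var}_{P_x}(V_t)-\beta_t(x),$$
where
$$\beta_t(x)=\frac{2X}\zeta+\frac{4LJ}{\eta m}+\frac{2dL}m+\frac{4L}{\eta\max\{1,n_t(x)\}}.$$
For new pairs, the same inequality holds with $\beta_t(x)=2$. Lemma 4, applied to $-V_t$ and $-\ell_t/K$, bounds the exploration term by $16T\zeta+2\sum_t\langle q_t,\beta_t\rangle$.

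Fix $x$ and apply (E4) to three kinds of intervals.

- While $x$ is new, $\sum q_t(x)\le5m_0$.
- During epoch $m$, $\sum q_t(x)\le4m+2L\le5m$.
- Within a window, the episodes with $2^i\le\max\{1,n_t(x)\}<2^{i+1}$ form an interval with at most $2^{i+1}$ visits. So the sum of $q_t(x)/\max\{1,n_t(x)\}$ over the window is at most $\sum_{0\le i<L}(4+2L2^{-i})\le8L$.

Together with the bound on $mX$ from Lemma 1, these give
$$\sum_t\langle q_t,\beta_t\rangle=\mathcal O\Big(\frac{L^2\bar{\mathcal E}}\zeta+\frac{L^2SAJ}\eta+L^2SAd\Big).$$
Each of the first two terms is at most $T\zeta$. □

Substituting Lemmas 5–7 into (5), with $T\eta=L\sqrt{JSAT}$, proves Theorem 1. □

# C Proof of Theorem 2

## C.1 The Instances

**States.** Let $D$ be the largest power of two with $4D\le d$, and let $h=\lfloor K/2\rfloor$. A deterministic binary tree leads from $s_0$ to $2D$ *waiting states* in layer $\log_2(2D)$. Waiting states continue through layer $h-1$.

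At a waiting state, action 1 moves to the corresponding waiting state of the next layer. Every other action forms a *probe*, which leads to one of $2D$ *lanes* indexed by $(i,z)\in[D]\times\{\pm1\}$. In layer $h-1$, action 1 leads to a uniformly random lane; we call this the *default*. A trajectory stays in its lane through layer $K-1$. All remaining states are unreachable.

Each episode therefore chooses exactly one probe or the default. At least $K/4$ layers contain probes, so the number $M$ of probes satisfies $SA/32\le M\le SA$. For large $C_0$ we also have $M\ge\max\{2D,324\}$.

**Rows and losses.** For $\xi\in[-1,1]^D$, let
$$p^\xi(i,z)=\frac{1+\varepsilon z\xi_i}{2D},\qquad u=p^0.$$
Then $\mathrm{KL}(p^\xi\|u)\le\varepsilon^2$. For $v\in\{\pm1\}^D$, the loss $\ell^v$ equals $(1-zv_i)/2$ on lane $(i,z)$ in layers $h,\dots,K-1$, and is zero elsewhere. A choice with row $p^\xi$ has expected loss
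$$\frac{K-h}2\Big(1-\varepsilon\frac{\langle\xi,v\rangle}D\Big).\tag{8}$$

**Parameters.** We use two cases:

- *Sparse:* $J=\lfloor\sqrt{\min\{b,D\}}\rfloor$.
- *Dense*, available when $b\ge M$: $J=\lfloor\min\{b/M,D\}\rfloor$.

In both cases $1\le J\le D$. Set
$$c=10^{-4},\qquad n=\Big\lceil\frac{80T}{JM}\Big\rceil,\qquad N=Jn,\qquad\varepsilon^2=\frac cn.$$
Since $T\ge JM$, we have $n\le81T/(JM)$.

**Kernel and predictor.** Draw distinct probes $I_1,\dots,I_J$ uniformly at random, and call them *targets*. Independently, draw a uniform $\xi_x\in\{\pm1\}^D$ for each probe $x$. In the dense case, every probe $x$ has row $p^{\xi_x}$. In the sparse case, only the targets do, and the other probes have row $u$.

The predictor is exact outside the probes. At a probe it predicts $u$ until the probe has been used $N$ times, and it predicts the true row in later episodes. Thus $\mathcal E_T\le JN\varepsilon^2=cJ^2$ in the sparse case, and $\mathcal E_T\le MN\varepsilon^2=cMJ$ in the dense case. Either way, $\mathcal E_T\le cb$.

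**Adversary.** Form $J$ windows of $\lfloor T/J\rfloor$ episodes. Any remaining episodes have zero loss. Throughout window $j$ the loss is $\ell^v$, where $v$ is drawn at the start of the window as follows.

If $I_j$ has already been used $N$ times, $v$ is uniform and independent of everything else. Otherwise, let $y_i$ be the number of observed successors of $I_j$ in lane $(i,+1)$ minus the number in lane $(i,-1)$. Given these successors, the posterior $\mu$ of $\xi=\xi_{I_j}$ is a product measure with means
$$\mathbb E_\mu\xi_i=\tanh(y_i\operatorname{artanh}\varepsilon).$$
Couple each $\xi_i\sim\mu_i$ maximally with a fair sign $v_i$, independently over $i$. The adversary draws $v$ from this coupling, conditionally on the true $\xi$. Under the coupling,
$$\Pr(v_i\ne\xi_i)=\tfrac12|\mathbb E_\mu\xi_i|\le\varepsilon|y_i|.\tag{9}$$

## C.2 One Window

Fix a window $j$, and let $\mathbb P$ be the joint law of the instance and the interaction. Let $\mathcal G$ be generated by the transcript before the window, all targets, and all $\xi_x$ with $x\ne I_j$. Let $F$ be the event that, by the end of the window, $I_j$ has been used at least $N$ times in total or at least $n$ times within the window.

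**Lemma 8** (The loss is uninformative but well aimed)**.** *The vector $v$ is uniform and independent of $\mathcal G$. Moreover,*
$$\mathbb P\big(F^c,\ \langle\xi_{I_j},v\rangle<D/2\big)\le0.1,\qquad\mathbb P\big(\exists x\ne I_j:\langle\xi_x,v\rangle>D/4\big)\le0.1.$$

*Proof.* Let $H\in\mathcal G$ be the event that $I_j$ was used fewer than $N$ times before the window. On $H$, the probability of the transcript depends on $\xi=\xi_{I_j}$ only through the successors of $I_j$. So the conditional law of $\xi$ given $\mathcal G$ is $\mu$, and the coupling makes $v$ conditionally uniform. Outside $H$, it is uniform by definition.

Given $\xi$, the signed count $y_i$ is a random walk in the number of samples. Its steps have mean $\pm\varepsilon/D$ and variance at most $1/D$. By Doob's $L^2$ inequality, its largest absolute value over $N$ steps has expectation at most $N\varepsilon/D+2\sqrt{N/D}$. Since $N\varepsilon^2=cJ\le cD$, Equation (9) gives
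$$\mathbb P(H,\ v_i\ne\xi_i)\le c+2\sqrt c<0.025.$$
By Markov's inequality, the probability that $H$ holds and more than $D/4$ coordinates disagree is at most $0.1$. As $F^c\subseteq H$, the first bound follows.

For the second bound, $v$ is independent of the other vectors $\xi_x$. Hoeffding's inequality bounds the probability by $Me^{-D/32}$, which is at most $0.1$ for large $C_0$. □

**Lemma 9** (The target is rarely found)**.** *We have $\mathbb P(F)\le0.1$.*

*Proof.* Define a reference law $\mathbb Q$ by drawing $v$ uniformly and independently in window $j$. In the sparse case, also give $I_j$ the row $u$. Under $\mathbb Q$, given the other targets, $I_j$ is uniform over at least $M/2$ probes and independent of the transcript through window $j$. Markov's inequality gives
$$\mathbb Q(F)\le\frac{2T}{MN}+\frac{2T}{JMn}\le0.05.$$

We now compare $\mathbb P$ and $\mathbb Q$ on the transcript stopped when $F$ occurs, together with the targets and the vectors $\xi_x$ for $x\ne I_j$. Until that time, the prediction at $I_j$ is $u$ under both laws.

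*Before the window.* In the dense case the two laws agree. In the sparse case they arise by applying the same randomized map to the first $N$ successors of $I_j$. These successors have law $\mathbb E_\xi(p^\xi)^{\otimes N}$ under $\mathbb P$ and $u^{\otimes N}$ under $\mathbb Q$. For independent uniform $\xi$ and $\xi'$, the $\chi^2$ divergence of these two laws satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{\varepsilon^2\langle\xi,\xi'\rangle}D\Big)^N\le\exp\Big(\frac{N^2\varepsilon^4}{2D}\Big)\le e^{c^2/2},$$
because $J\le\sqrt D$. The total variation distance is therefore at most $c$.

*Within the window.* Given $\mathcal G$, the vector $v$ is uniform under both laws, by Lemma 8. Afterwards, only the successors of $I_j$ can have different conditional laws. Under either measure, each such law is $p^{\bar\xi}$ for some $\bar\xi\in[-1,1]^D$. Any two of these have KL divergence at most $4\varepsilon^2/(1-\varepsilon)\le8\varepsilon^2$. At most $n$ such successors occur before stopping. By the chain rule and Pinsker's inequality, they add at most $\sqrt{4n\varepsilon^2}=0.02$ to the total variation distance.

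Hence $\mathbb P(F)\le0.05+c+0.02\le0.1$. □

## C.3 Proof of Part (a)

By Lemmas 8 and 9, with probability at least $1/2$ the following all hold in window $j$: the event $F$ does not occur, $\langle\xi_{I_j},v\rangle\ge D/2$, and $\langle\xi_x,v\rangle\le D/4$ for all $x\ne I_j$. In that case, (8) shows that every choice other than $I_j$ is suboptimal by at least $K\varepsilon/16$. The learner makes such a choice at least $\lfloor T/J\rfloor-n\ge T/(4J)$ times.

The expected regret equals the expected sum of the suboptimality gaps of the realized choices, and all gaps are nonnegative. Summing over windows,
$$\mathbb E\,Reg_T\ge\frac{KT\varepsilon}{128}=\Omega\big(K\sqrt{TJM}\big).$$
By averaging, this holds for some fixed targets and sign vectors.

The sparse case gives $JM=\Omega(SA\sqrt{\min\{b,d\}})$. The dense case gives $JM=\Omega(\min\{b,SAd\})$. When $b<M$, the first term of $\Gamma(b)$ dominates, so the dense case is not needed. Taking the better case proves (a). □

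## C.4 Proof of Part (b)

Modify the adversary so that any probe already used $N$ times carries loss 1 at its own state-action pair. This penalty is a function of the transcript, so Lemmas 8 and 9 are unchanged. Outside $F$, the target is not penalized during its window. The bound of Section C.3 therefore still holds.

Apply that bound to the given learner, showing it only the initial prediction, which is $u$ at every probe. This yields an environment with a fixed prediction and expected regret $\Omega(K\sqrt{T\,\Gamma(b)})$.

It remains to bound the error of this prediction. Let $O$ count the episodes in which a penalized probe is used, so that $\mathcal E_T\le cb+\varepsilon^2O$. Since $\varepsilon^2\le cJM/T$ and $T\ge K^2SAd$, we have $K\varepsilon\le1$. By (8), a penalized probe is then worse than the default by at least $1/2$. Thus $\mathbb E\,O\le2\,\mathbb E\,Reg_T\le2T/(SA)$. Using $J\le b$, we conclude that
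$$\mathbb E\,\mathcal E_T\le cb+2cJ\le b.\qquad\square$$
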